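\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\begin{document}
\begin{center}
{\bf OPTIMIZATION WITH RELATIVE ACCURACY IN $O(n)$ GRADIENT CALLS:\\ A UNIVERSAL METHOD AND A SHARP THRESHOLD}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

This paper studies how many gradient evaluations are needed to solve
\begin{equation}\label{prob}
f(x)\to\min_{x\in Q}
\end{equation}
when nothing is known about the conditioning of $f$. Here $Q\subset\mathbb R^n$ is a nonempty closed convex set, $0\notin Q$, $n\ge2$, and $f$ is a norm. Non-symmetric homogeneous functions are treated in Remark~\ref{nonsym}. A point $\widehat x\in Q$ is a solution with relative accuracy $\gamma\in(0,1]$ if
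$$f(\widehat x)\le(1+\gamma)f^*,\qquad f^*=\min_Q f .$$
The set $Q$ is known. The function $f$ is given by an oracle, which at any $x\ne0$ returns $f(x)$ and a subgradient $\nabla f(x)$.

This model is due to Nesterov \cite{NesUnco,NesRound}, whose algorithms were refined by Richt\'arik \cite{Rich}. Stonyakin, Ablaev and Baran \cite{SAB} adapted the universal gradient method \cite{NesUniv} to it. They obtained the estimate $O(\gamma^{-2/(1+3\nu)})$ for a $\nu$-H\"older gradient, and a linear rate when the minimum is sharp and $f^*$ is known. These estimates contain powers of the constants that compare $f$ with a fixed Euclidean norm. A linear change of variables can make those constants arbitrarily large without changing the problem.

Rounding \cite{NesRound} removes this dependence when the structure of $f$ is explicit. With an oracle alone, cutting-plane methods \cite{NY} and Nesterov's quasi-Newton method \cite[Section 7.4]{NesBook} reduce it to $n$ times a logarithm of the constants. For smooth convex problems with absolute accuracy such a logarithm is necessary; Obozov and Gasnikov \cite{OG} found its exact form. For least squares, however, conjugate gradients finish in $n$ steps on every matrix. We show that an $O(n)$ bound holds for all norms with a H\"older gradient, down to a polynomially small relative error, and we locate the threshold at which it fails.

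We measure smoothness in the norm $f$ itself. For $\nu\in[0,1]$ and $L\ge2$, assume that
\begin{equation}\label{H}
f(x)\le f(y)+\ip{\nabla f(y)}{x-y}+L\,\frac{f(x-y)^{1+\nu}}{(f^*)^{\nu}}\qquad\forall\,x,y\in Q .
\end{equation}
This condition does not depend on coordinates; compare \cite{dAGJ}, where the gauge of the feasible set is used for the same purpose. The Euclidean H\"older condition of \cite{SAB}, with constant $L_\nu$, and the bound $f\ge\gamma_0\|\cdot\|_2$ imply \eqref{H} for every $L\ge L_\nu(f^*)^\nu\gamma_0^{-1-\nu}$. The best $L$ can be far smaller. For $f(x)=\|Mx\|_r$ it is bounded in terms of $r$ alone (Example~\ref{ex}).

Let $N=N(n,\nu,L,\gamma)$ be the least number of oracle calls with which a deterministic method reaches relative accuracy $\gamma$ on every problem \eqref{prob} satisfying \eqref{H}.

\begin{theorem}\label{main}
{\rm(i)} With an absolute constant $C$,
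\begin{equation}\label{upper}
N\le C\,\frac{n\ln(n/\gamma)}{\ln(2+\gamma n^\nu/L)} .
\end{equation}
One method achieves this for all $\nu$ and $L$, and its only inputs are $Q$ and $\gamma$.

{\rm(ii)} Fix $\varepsilon\in(0,1]$. For $n\ge n_0(\varepsilon)$, up to factors depending only on $\varepsilon$,
$$
N\asymp\begin{cases}
n,&\text{if }L/\gamma\le n^{\nu-\varepsilon},\\
n\ln(n/\gamma),&\text{if }L/\gamma\ge n^{\nu+\varepsilon}\text{ and }L\ge\ln^2n .
\end{cases}
$$

{\rm(iii)} For $\nu>0$ and $n\ge3$, with $c_\nu>0$ depending only on $\nu$,
$$N\ge c_\nu\,\frac{n\ln n}{\ln\bigl(2+(n\ln^2n)^\nu/L\bigr)} .$$
\end{theorem}

Part (iii) describes the transition between the two regimes. For fixed $\nu>0$ and $\gamma$, it shows that \eqref{upper} has the exact order for every $L$ outside the interval $(n^\nu/\ln n,\ n^\nu\ln^2n)$. Inside this interval the bounds differ by a factor $O(\ln\ln n)$.

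The paper has three main sections. Section 2 presents the method and proves (i). The method learns a Euclidean metric, but changes it only when it is wrong by a large factor, so that few changes are possible. Acceleration compensates for the crudeness of this metric. Section 3 constructs a resisting oracle that reuses the same $n$ dimensions at several scales. Section 4 turns the construction into smooth norms and proves (ii) and (iii). Section 5 lists the remaining cases.

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A=\ip{Ax}{x}^{1/2}$, and $C,c$ for positive absolute constants. Every subgradient $g$ of a norm $f$ at a point $y$ satisfies
\begin{equation}\label{euler}
\ip gy=f(y),\qquad|\ip gx|\le f(x)\quad\forall\,x\in\mathbb R^n .
\end{equation}

\section{A universal variable-metric method for minimizing a norm with relative accuracy}

Fix $T\ge2$ and put $K=n(3+\log_Tn)$. The method maintains a matrix
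$$A=\sum_{i=1}^kg_ig_i^\top,\qquad g_i\in\partial f(v_i),\quad f(v_i)=1 .$$
By homogeneity, $v_i$ can be normalized after the oracle call. The first $n$ vectors are chosen as in Betke and Henk \cite{BH}: $v_i$ is any nonzero vector orthogonal to $g_1,\dots,g_{i-1}$.

Further terms come from the following \emph{test} of a vector $v$. The test is passed if $f(v)\le T\|v\|_A$. Otherwise it fails, and the pair $(v/f(v),\nabla f(v))$ is added to the list. A test costs at most one call. As in rounding algorithms \cite{Kh,NesRound}, a determinant limits the number of failures.

\begin{lemma}\label{det}
After any sequence of tests, $A\succ0$, $k\le K$, and $\|x\|_A\le\sqrt K\,f(x)$ for all $x$.
\end{lemma}
\begin{proof}
Let $B=\sum_{i\le k}v_iv_i^\top$. For $k=n$ the matrix $(\ip{g_i}{v_j})$ is triangular with unit diagonal, so $\det(AB)=1$. A pair $(v,g)$ from a failed test has $\ip gv=1$ and $\|v\|_A<1/T$. Hence $\|g\|_{A^{-1}}>T$. Adding the pair multiplies $\det A$ by more than $T^2$ and does not decrease $\det B$.

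By \eqref{euler}, $\tr(AB)=\sum_{i,j}\ip{g_i}{v_j}^2\le k^2$. The eigenvalues of $AB$ are positive, so
\begin{equation}\label{detineq}
T^{2(k-n)}\le\det(AB)\le(k^2/n)^n .
\end{equation}
For $a=k/n$ this gives $T^{2a-2}\le a^2n\le2^{a+1}n\le T^{a+1}n$, that is, $a\le3+\log_Tn$. Finally, $\|x\|_A^2=\sum_i\ip{g_i}{x}^2\le kf(x)^2$.
\end{proof}

We combine the test with the accelerated level scheme of Lan \cite{Lan}, taking the origin as the prox-center. Bisection on the optimal value was used for relative accuracy in \cite{Rich}.

\medskip\noindent{\bf Algorithm 1} (parameters $\gamma$ and $T$).

Build $A$ from the first $n$ calls. Compute $\widehat x=\argmin_Q\|\cdot\|_A$ and test it, repeating until the test is passed. Put $\underline f=f(\widehat x)/(T\sqrt K)$.

While $G:=f(\widehat x)/\underline f>1+\gamma$, perform the following \emph{phase}. Set $\ell=\underline f\,G^{1/4}$, $P=Q$, $x_0=\widehat x$, $j=1$.
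\begin{enumerate}
\item Put $\beta=2/(j+1)$, $u=\argmin_P\|\cdot\|_A$, $y=(1-\beta)x_{j-1}+\beta u$ and $g=\nabla f(y)$.
\item Put $P'=\{w\in P:\ip gw\le\ell\}$ and $u'=\argmin_{P'}\|\cdot\|_A$. If $P'=\emptyset$ or $\|u'\|_A>\sqrt K\ell$, set $\underline f=\ell$ and end the phase.
\item Test $u'-u$. If the test fails, return to line 1 with the new $A$.
\item Accept the step: put $x_j=(1-\beta)x_{j-1}+\beta u'$ and $P=\{w\in Q:\ip{Au'}{w-u'}\ge0\}$. If $f(x_j)\le\underline f\,G^{3/4}$, set $\widehat x=x_j$ and end the phase. Otherwise increase $j$ by one and return to line 1.
\end{enumerate}
When the loop ends, output $\widehat x$.

\begin{theorem}\label{alg}
Whenever Algorithm 1 stops, its output has relative accuracy $\gamma$. Under \eqref{H} it stops after at most
$$C_0K\Bigl[1+\Bigl(\frac{LT^2}{\gamma n^\nu}\Bigr)^{\frac2{1+3\nu}}\Bigr]$$
oracle calls, where $C_0$ is an absolute constant.
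\end{theorem}
\begin{proof}
We first check that $\underline f\le f^*$ throughout. Initially this follows from
$$f(\widehat x)\le T\min_Q\|\cdot\|_A\le T\sqrt Kf^* .$$
Within a phase, $P$ contains the level set $\{w\in Q:f(w)\le\ell\}$. Indeed, $P'$ inherits this property by \eqref{euler}, and the new $P$ contains $P'$ by the optimality of $u'$. Every point of the level set has $\|w\|_A\le\sqrt K\ell$. So a phase can end in line 2 only if the level set is empty, that is, if $\ell<f^*$. This proves the first claim.

Fix a phase, and let $d_j=\|u'-u\|_A$ at its $j$th accepted step. Consider $\mu=\min_P\|\cdot\|_A^2$. A failed test does not decrease $\mu$. An accepted step replaces $\mu$ by $\|u'\|_A^2$, which is at most $K\ell^2$. It is also at least $\mu+d_j^2$, because $\ip{Au}{u'-u}\ge0$. Hence
\begin{equation}\label{path}
\sum_jd_j^2\le K\ell^2 .
\end{equation}
At an accepted step $x_j-y=\beta(u'-u)$ and $f(u'-u)\le Td_j$. By \eqref{H} and \eqref{euler},
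$$
f(x_j)\le\ip g{x_j}+\frac{L(\beta Td_j)^{1+\nu}}{(f^*)^\nu}
\le(1-\beta)f(x_{j-1})+\beta\ell+\frac{L(\beta Td_j)^{1+\nu}}{(f^*)^\nu}.
$$
Put $e_j=f(x_j)-\ell$ and multiply by $j(j+1)$:
$$j(j+1)e_j\le(j-1)j\,e_{j-1}+4L(f^*)^{-\nu}j^{1-\nu}(Td_j)^{1+\nu}.$$
Sum over $j\le J$, and apply H\"older's inequality and \eqref{path}. This gives
$$e_J\le4L\ell\,(\ell/f^*)^\nu\,(T^2K)^{\frac{1+\nu}2}J^{-\frac{1+3\nu}2}.$$
Here $(\ell/f^*)^\nu\le G^{1/4}$. If the phase continues after step $J$, then $e_J>\ell(G^{1/2}-1)$. Since $G^{1/4}-G^{-1/4}\ge\frac12\ln G$, the phase has at most
$$1+\Bigl(\frac{8L(T^2K)^{(1+\nu)/2}}{\ln G}\Bigr)^{\frac2{1+3\nu}}$$
accepted steps.

Initially $G=T\sqrt K$. Each phase multiplies $\ln G$ by at most $3/4$, and each starts with $\ln G>\gamma/2$. The second terms in the last display are therefore dominated by a geometric progression, and their sum is $O(W)$, where
$$W=\Bigl(\frac{L(T^2K)^{(1+\nu)/2}}\gamma\Bigr)^{\frac2{1+3\nu}}
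=K\Bigl(\frac{LT^{1+\nu}}{\gamma K^\nu}\Bigr)^{\frac2{1+3\nu}} .$$
The number of phases is at most $1+\log_{4/3}(2\ln(T\sqrt K)/\gamma)$. This is also $O(W)$, since $W\ge(T\sqrt K/\gamma)^{1/2}$. By Lemma~\ref{det}, at most $K-n$ tests fail in the whole run. Each pass through lines 1--4 uses at most three calls. The total is $O(K+W)$, and it remains to use $K\ge n$ and $T^{1+\nu}\le T^2$.
\end{proof}

When $L/\gamma$ is large, the same metric can be used to start a classical cutting-plane method.

\begin{proposition}\label{cut}
For every norm, problem \eqref{prob} can be solved with relative accuracy $\gamma$ in $O(n\ln(n/\gamma))$ calls.
\end{proposition}
\begin{proof}
Take $T=n$ and initialize $A$ and $B$ as above. While some $v$ satisfies $\|v\|_{B^{-1}}>T\|v\|_A$, query it, normalize it, and add the pair $(v,g)$. This multiplies $\det(AB)$ by
$$(1+\|g\|_{A^{-1}}^2)(1+\|v\|_{B^{-1}}^2)\ge\|v\|_{B^{-1}}^2/\|v\|_A^2>T^2 .$$
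So \eqref{detineq} holds again, and the process stops with $k\le4n$. At that moment
$$k^{-1/2}\|x\|_A\le f(x)\le\|\nabla f(x)\|_B\|x\|_{B^{-1}}\le T\sqrt k\,\|x\|_A .$$
Let $x_0=\argmin_Q\|\cdot\|_A$. Then $f(x_0)\le Tkf^*$. The compact convex set $\{x\in Q:\|x\|_A\le\sqrt kf(x_0)\}$ contains a minimizer, and on it $f\le(Tk)^2f^*\le16n^4f^*$. After $i$ calls, the center-of-gravity method on this set has error at most $(1-1/e)^{i/n}$ times the variation of $f$ \cite{NY}. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Put $T_i=n^{2^{-i}}$. For $i=0,1,\dots$, as long as $T_i\ge2$, run Algorithm 1 with $T=T_i$ for at most $2C_0n(3+2^i)$ calls. If a run stops, return its output, which is correct by Theorem~\ref{alg}. If none stops, apply Proposition~\ref{cut}. The total cost is always $O(n\ln(n/\gamma))$. This proves \eqref{upper} when $\varrho:=\gamma n^\nu/L<16$.

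Let $\varrho\ge16$, and take the first $i$ with $T_i^2\le\varrho$. Since $\varrho<n$, we have $i\ge1$ and $T_i>\varrho^{1/4}\ge2$. By Theorem~\ref{alg}, run $i$ stops within its budget. The total cost is then $O(n2^i)=O(n\ln n/\ln\varrho)$.
\end{proof}

\begin{example}\label{ex}
For $2\le r<\infty$, the uniform smoothness of $\ell_r$ \cite{BCL} gives
\begin{equation}\label{lr}
\|a+\Delta\|_r\le\|a\|_r+\ip{\nabla\|a\|_r}\Delta+\frac{r-1}2\,\frac{\|\Delta\|_r^2}{\|a\|_r}\qquad(a\ne0).
\end{equation}
The regression problem $\|Mx-b\|_r\to\min$ has the form \eqref{prob} with $f(t,x)=\|Mx-tb\|_r$ and $Q=\{t=1\}$, provided the matrix $(b,M)$ has independent columns. By \eqref{lr}, condition \eqref{H} holds with $\nu=1$ and $L=r$. Thus, for fixed $r$ and $\varepsilon$, relative accuracy $n^{-1+\varepsilon}$ is reached in $O(n)$ calls, whatever the entries and the number of rows of $M$. For $1<r<2$, condition \eqref{H} holds with $\nu=r-1$ and $L=2$.

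When $Q$ is affine, lines 1 and 2 are quadratic problems with at most two inequalities, and $A$ changes by rank-one terms. Each pass then costs $O(n^2)$ arithmetic operations besides the oracle calls.
\end{example}

\begin{remark}\label{nonsym}
Let $f$ be convex, positively homogeneous and positive outside the origin, as in \cite{SAB}. Suppose that $f(-x)\le\sigma f(x)$ with a known $\sigma$. Build $A$ and perform the tests with the norm $\max\{f(x),f(-x)\}$. Then $\|x\|_A\le\sigma\sqrt Kf(x)$. If $\sqrt K$ is replaced by $\sigma\sqrt K$ in Algorithm 1, the proof of Theorem~\ref{alg} gives the same estimate with $L\sigma^{1+\nu}$ in place of $L$.
\end{remark}

\section{A resisting oracle for problems with relative accuracy}

From now on $d=n-1$, points are written as $y=(t,x)\in\mathbb R\times\mathbb R^d$, and $Q=\{t=1\}$. We regard the output of a method as one more query, repeated if necessary. To prove $N\ge M$, it then suffices to answer $M$ queries $y_k=(t_k,x_k)$ consistently with an admissible norm for which none of them is a solution.

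The usual resisting oracles spend a new dimension on each query. To go beyond $n$ queries, we work in stages with increasing slopes. The difficulty is that a norm can be queried anywhere, so the steep terms of later stages must stay invisible at all earlier queries. We hide them behind an auxiliary term built from the queries themselves, which is small along the path to the solution. Its role is similar to that of the wall function in \cite{Bub}. We also use Nesterov's chain of differences \cite{NesBook} and the freezing of nearly violated constraints from the walk of Lovett and Meka \cite{LM}.

Let $p,J$ be positive integers such that
\begin{equation}\label{pJ}
\Lambda^{8J}\le d,\qquad\text{where }\Lambda=250p .
\end{equation}
Put $m=J\lfloor d/(10pJ)\rfloor$ and $q=mp$, so that $d/20\le q\le d/10$. For $j=0,\dots,J-1$ put
$$\theta=4\sqrt{\frac{\ln d}d},\qquad\alpha_j=\frac{\Lambda^{-j}}{\sqrt{2q}},\qquad\lambda_j=\frac{25}{\alpha_j},\qquad\tau_j=3(J-j)p\lambda_{J-1}\theta .$$
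Using $\ln d\le\sqrt d$ and \eqref{pJ}, we get
\begin{equation}\label{tau}
\tau_0\sqrt{J/m}\le2\sqrt p\,J^{3/2}\Lambda^Jd^{-1/4}\le\Lambda^{2J}d^{-1/4}\le1 .
\end{equation}
Divide the steps $k=1,\dots,Jq$ into consecutive \emph{blocks} $b=1,\dots,Jm$ of $p$ steps each. Divide the blocks into consecutive \emph{stages} $j=0,\dots,J-1$ of $m$ blocks each. A \emph{Hilbert seminorm} is the square root of a nonnegative quadratic form.

\begin{lemma}\label{resist}
There is a rule that chooses a unit vector $u_k\in\mathbb R^d$ after seeing $y_1,\dots,y_k$. It assigns to each block three Hilbert seminorms $s_{b,1},s_{b,2},s_{b,3}$, with sum $h_b$, so that for every step $k$ of block $b$:
\begin{enumerate}
\item[\rm(a)] the values and gradients at $y_k$ of all $s_{b',i}^2$ with $b'\le b$ are determined by $y_1,\dots,y_k$;
\item[\rm(b)] $h_b(y_k)\ge25|t_k|$, and $h_{b'}(y_k)\le h_b(y_k)$ for all $b'>b$;
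\item[\rm(c)] $|\ip{u_l}{x_k}|\le\theta\|x_k\|$ for all $l\ge k$.
\end{enumerate}
Moreover, at the end there is a point $z$ with $\|z\|\le1$ and $h_b(1,z)\le4$ for all $b$.
\end{lemma}
\begin{proof}
\emph{The seminorms.} Put $z_0=0$, and $z_k=z_{k-1}+\alpha_ju_k$ for $k$ in stage $j$. Let
$$Z_k=\operatorname{span}\{z_i:\ i<k,\ pJ\text{ divides }i\}.$$
These spaces increase with $k$, are constant within each block, and have dimension at most $m$. Since $J$ divides $m$, the space $Z_k$ contains the starting point $z_{jq}$ of the current stage. Let $w_k$ be the orthogonal projection of $x_k$ onto $Z_k^\perp$.

Suppose that block $b$ lies in stage $j$ and consists of the steps $k_1<\dots<k_p$. Write $\xi_i=\ip{u_{k_i}}x$, and let $\Pi_b$ be the orthogonal projector onto $\operatorname{span}\{w_{k_1},\dots,w_{k_p}\}$. Define
\begin{equation}\label{semi}
s_{b,1}=|25t-\lambda_j\xi_1|,\qquad
s_{b,2}=\lambda_j\Bigl(p\sum_{i<p}(\xi_i-\xi_{i+1})^2\Bigr)^{1/2},\qquad
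s_{b,3}=\tau_j\|\Pi_bx\| .
\end{equation}
Let $R_b$ be the matrix of the quadratic form $x\mapsto\sum_is_{b,i}(0,x)^2$. Its rank is at most $2p$. Since $\tau_j\le\sqrt m\le\lambda_j$, its operator norm is at most $6p\lambda_j^2$.

\emph{The choice of $u_k$.} Let $k$ lie in stage $j$. For a block $b$ of an earlier stage $j-a$, put $E_b=4^aR_b$. Let $H$ be the sum of these matrices over all blocks of earlier stages. Then
\begin{equation}\label{Eb}
\alpha_j^2\|E_b\|\le6p\cdot25^2(2/\Lambda)^{2a}\le4^{-a}/p,\qquad
\alpha_j^2\tr H\le2m\sum_{a\ge1}4^{-a}\le m .
\end{equation}
Put $\Delta=z_{k-1}-z_{jq}$, and call such a block \emph{frozen} if $\ip{E_b\Delta}\Delta\ge1$. Let $V$ be the space of vectors orthogonal to:
\begin{itemize}
\item $Z_k$ and $H\Delta$;
\item all $w_i$ with $i\le k$, and all $u_i$ with $i<k$, from the current stage;
\item the ranges of $R_b$ for all frozen blocks.
\end{itemize}
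We choose a unit vector $u_k\in V$ such that
\begin{equation}\label{choice}
\ip{Hu_k}{u_k}\le4\tr H/d,\qquad|\ip{u_k}{w_i}|\le\theta\|w_i\|\quad(i\le k).
\end{equation}

To see that this is possible, argue by induction on $k$. Each earlier step of the stage was orthogonal to the then current $H\Delta$. By \eqref{Eb} and \eqref{choice}, it increased $\ip{H\Delta}\Delta$ by at most $4m/d$. Hence $\ip{H\Delta}\Delta\le m$, and at most $m$ blocks are frozen. The codimension of $V$ is therefore at most $m+2q+2pm\le5q\le d/2$.

Take a uniformly random unit vector in $V$. By Markov's inequality, the first condition in \eqref{choice} fails with probability at most $1/2$. By the spherical cap bound \cite[Lemma 2.2]{Ball}, each of the others fails with probability at most $2e^{-\theta^2\dim V/2}\le2d^{-4}$. There are at most $Jq\le d^2$ of them, so a suitable $u_k$ exists.

\emph{Properties {\rm(a)--(c)}.} For $l\ge k$ we have $u_l\perp Z_k$, so $\ip{u_l}{x_k}=\ip{u_l}{w_k}$. This number is zero when $l$ and $k$ lie in the same stage. In all cases its absolute value is at most $\theta\|w_k\|$, which gives (c).

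Let $k=k_i$ lie in block $b$ of stage $j$. At $y_k$ we have $\xi_i=\dots=\xi_p=0$ and $\Pi_bx_k=w_k$. So the values and gradients at $y_k$ of the three squares involve only $u_{k_1},\dots,u_{k_i}$ and $w_k$. Earlier blocks are already complete. This gives (a).

Since $\xi_p=0$, the Cauchy--Schwarz inequality gives $s_{b,2}(y_k)\ge\lambda_j|\xi_1|$. Therefore
$$h_b(y_k)\ge25|t_k|+\tau_j\|w_k\| .$$
For $b'>b$, the projector $\Pi_{b'}$ annihilates $Z_k$, so $\|\Pi_{b'}x_k\|\le\|w_k\|$. If $b'$ is in stage $j$, all its coordinates $\xi_i$ vanish at $y_k$, and $h_{b'}(y_k)\le25|t_k|+\tau_j\|w_k\|$. If $b'$ is in a stage $j'>j$, then
$$h_{b'}(y_k)\le25|t_k|+(3p\lambda_{j'}\theta+\tau_{j'})\|w_k\|\le25|t_k|+\tau_j\|w_k\| .$$
This proves (b).

\emph{The point $z$.} Take $z=z_{Jq}$. By construction $u_k\perp z_{k-1}$, so $\|z\|^2=q\sum_j\alpha_j^2\le1$.

Let block $b$ of stage $j$ end at step $k$. At $(1,z_k)$ all its coordinates $\xi_i$ equal $\alpha_j$, so $s_{b,1}=s_{b,2}=0$. Let $i$ be the largest multiple of $pJ$ below $k$. Then $\Pi_bz_i=0$, and by \eqref{tau},
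$$s_{b,3}(1,z_k)\le\tau_0\|z_k-z_i\|\le\sqrt{m/J}\,\sqrt{pJ}\,\alpha_0\le1 .$$
The remaining steps of stage $j$ lie in $\ker R_b$. In stage $j+a$, the quantity $\ip{E_b\Delta}\Delta^{1/2}$ changes by at most $1/2$ per step, by \eqref{Eb}. It stops changing once it reaches $1$, so it never exceeds $3/2$. That stage therefore changes $h_b$ by at most $\sqrt3\cdot\frac32\cdot2^{-a}$. Summing over $a$ gives $h_b(1,z)\le1+\frac32\sqrt3<4$.
\end{proof}

\section{Lower bounds for norms with a H\"older gradient}

Call a seminorm $s$ \emph{$S$-smooth} if, at every $y$ with $s(y)>0$, it is differentiable and
$$s(y+w)-s(y)-\ip{\nabla s(y)}w\le S\,s(w)^2/s(y)\qquad\forall\,w .$$
Hilbert seminorms are $\frac12$-smooth. The left side never exceeds $2s(w)$, so for every $\nu\in[0,1]$ it is also at most
\begin{equation}\label{interp}
2S^\nu s(w)^{1+\nu}/s(y)^\nu .
\end{equation}
In particular, an $S$-smooth norm satisfies \eqref{H} whenever $L\ge2S^\nu$.

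We need a smooth maximum that ignores the terms lying well below the largest one. Local smoothing was used for lower bounds by Guzm\'an and Nemirovski \cite{GN}. The following version preserves homogeneity.

\begin{lemma}\label{smooth}
Let $s_1,\dots,s_M$ be $S$-smooth seminorms whose maximum $h$ is a norm. Let $0<\delta\le\frac12$ and $r=2+\ln M$, and put
$$\Gamma(y)=\Bigl(\sum_i(s_i(y)-1+\delta)_+^r\Bigr)^{1/r}.$$
Define the \emph{$\delta$-maximum} of the $s_i$ as the norm $F$ with unit ball $\{\Gamma\le\delta\}$. Then $h\le F\le h/(1-\delta)$, and $F$ is $C(S+r/\delta)$-smooth.

Given $r$ and $\delta$, both $F(y)$ and $\nabla F(y)$ are determined by the values and gradients at $y$ of the terms with $s_i(y)>(1-\delta)h(y)$. If there is only one such term, then $F(y)=h(y)$.
\end{lemma}
\begin{proof}
The function $\Gamma$ is even and convex, and $\{h\le1-\delta\}\subset\{\Gamma\le\delta\}\subset\{h\le1\}$. This gives the bounds on $F$.

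For $y\ne0$, the number $F(y)$ is the unique root $\lambda\ge h(y)$ of $\Gamma(y/\lambda)=\delta$. Terms with $s_i(y)\le(1-\delta)h(y)$ do not enter this equation. Suppose that $F(y)=1$, and put $a_i=(s_i(y)-1+\delta)_+$ and $b_i=(a_i/\delta)^{r-1}$. Then $1\le\sum b_i\le M^{1/r}<3$, and
\begin{equation}\label{rad}
\nabla\Gamma(y)=\sum_{a_i>0}b_i\nabla s_i(y),\qquad
\ip{\nabla\Gamma(y)}y\ge\tfrac12,\qquad
\nabla F(y)=\frac{\nabla\Gamma(y)}{\ip{\nabla\Gamma(y)}y}.
\end{equation}
This proves the last two statements of the lemma.

For smoothness, keep $F(y)=1$ and let $F(w)=\eta$. First suppose that $\ip{\nabla F(y)}w=0$. Put $\Delta_i=s_i(y+w)-s_i(y)$, so that $\|\Delta\|_r\le3\eta$. If $a_i>0$, then $s_i(y)\ge\frac12$ and $\Delta_i\le\ip{\nabla s_i(y)}w+2S\eta^2$. By \eqref{lr},
$$\Gamma(y+w)\le\|a+\Delta\|_r\le\delta+\sum_ib_i\Delta_i+5r\eta^2/\delta\le\delta+(6S+5r/\delta)\eta^2 .$$
If $\lambda=F(y+w)>1$, then convexity and \eqref{rad} at $(y+w)/\lambda$ give $\Gamma(y+w)\ge\delta+(\lambda-1)/2$. Hence $F(y+w)\le1+S'\eta^2$, where $S'=12S+10r/\delta$.

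For general $w$, put $\kappa=\ip{\nabla F(y)}w$, so that $|\kappa|\le\eta$. If $\eta\le\frac12$, then
$$F(y+w)=(1+\kappa)F\Bigl(y+\frac{w-\kappa y}{1+\kappa}\Bigr)\le1+\kappa+8S'\eta^2 .$$
If $\eta>\frac12$, then $F(y+w)-1-\kappa\le2\eta\le4\eta^2$.
\end{proof}

\begin{proposition}\label{hard}
Under \eqref{pJ}, any $Jq$ adaptive queries can be answered consistently with a norm $F$ that is $(C_1n\ln^2n/p)$-smooth and satisfies
$$F(y_k)\ge15|t_k|\quad\text{for all }k,\qquad F(1,z)\le6 .$$
Here $C_1$ is absolute. Consequently $N\ge Jd/20$ whenever $L\ge2(C_1n\ln^2n/p)^\nu$.
\end{proposition}
\begin{proof}
Use Lemma~\ref{resist}. Put $\delta=1/(10Jm)$ and
$$\rho_b^2=\sum_{i=1}^3s_{b,i}^2,\qquad\widetilde h_b=\sum_{i=1}^3\bigl(s_{b,i}^2+\delta^2\rho_b^2\bigr)^{1/2}.$$
Then $h_b\le\widetilde h_b\le(1+3\delta)h_b$. Each of the three summands is a Hilbert seminorm and is at least $\delta\widetilde h_b/5$. Hence $\widetilde h_b$ is $(3/\delta)$-smooth.

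Let $F$ be the $\delta$-maximum of $\|y\|$ and the terms $(1+5\delta)^{-b}\widetilde h_b$, $b=1,\dots,Jm$. By Lemma~\ref{smooth}, its smoothness constant is $O(Jm\ln n)=O(n\ln^2n/p)$.

Let $y_k$ be a query in block $b$. Since $(1+3\delta)/(1+5\delta)\le1-\delta$, property (b) shows that at $y_k$ every later term is at most $1-\delta$ times term $b$. By Lemma~\ref{smooth} and property (a), both $F(y_k)$ and $\nabla F(y_k)$ are determined at step $k$, whatever the later queries are. We give them as the answer.

The weights lie in $[e^{-1/2},1]$. Thus $F(y_k)\ge25e^{-1/2}|t_k|\ge15|t_k|$, while $F(1,z)\le4\cdot1.3/0.9<6$. No query in $Q$ is within a factor of two of the optimum.
\end{proof}

Two further bounds follow from the Euclidean theory.

\begin{proposition}\label{classic}
We always have $N\ge\lfloor d/2\rfloor$. If $n$ and $L$ exceed an absolute constant and $\gamma\le n^{-3}$, then $N\ge cn\ln(1/\gamma)$.
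\end{proposition}
\begin{proof}
Let $p=\lfloor d/2\rfloor\ge1$. At step $k\le p$, choose a unit vector $u_k$ orthogonal to $x_1,\dots,x_k$ and $u_1,\dots,u_{k-1}$. With $\xi_0=t$ and $\xi_i=\ip{u_i}x$, define a Hilbert norm by
$$f^2=t^2+\|x\|^2/p+9p\sum_{i=1}^p(\xi_{i-1}-\xi_i)^2 .$$
At $y_k$ we have $\xi_i=0$ for $i\ge k$, so the answer is determined at step $k$. Every query in $Q$ has $f^2\ge10$, whereas $f^2(1,\sum u_i)=2$. This proves the first bound.

For the second we use the following known result \cite[Theorem 2.4]{OG}. Consider convex functions $\varphi$ on $\mathbb R^d$ with a $1$-Lipschitz gradient and a minimizer in the unit ball. Reaching absolute error $\zeta$ on this class requires at least $cd\ln(1+\zeta^{-1/2}/d)-1$ calls.

At the cost of one call, assume that $\varphi(0)=0$. Let $\chi$ be a smooth radial cutoff equal to $1$ for $\|x\|\le13$ and to $0$ for $\|x\|\ge14$. Let $F_0$ be the $\frac12$-maximum of $6|t|$ and $\|y\|$. For a small absolute constant $\eta>0$, put
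$$f=F_0+\eta\Phi,\qquad\Phi(t,x)=|t|\,(\chi\varphi)(x/t),\qquad\Phi(0,x)=0 .$$
The function $\Phi$ is even and positively homogeneous. On the unit sphere its gradient is bounded and Lipschitz, with absolute constants. In particular, $f\asymp\|y\|$.

On the cone $\|x\|<13|t|$, the function $\Phi$ is locally a perspective of $\varphi$, so $f$ and $f^2$ are locally convex. On the cone $\|x\|>12|t|$ we have $F_0=\|y\|$. There $f^2-\|y\|^2$ has a locally $O(\eta)$-Lipschitz gradient, so $f^2$ is again locally convex. Hence $f^2$ is convex and $f$ is a norm. The first-order remainders of $F_0$ and $\Phi$ are $O(\|w\|^2/\|y\|)$, so $f$ is $C$-smooth.

We have $f(1,x)\ge6+\eta\varphi(x)$ for $\|x\|\le13$, with equality for $\|x\|\le1$. Also $f(1,x)>12$ for $\|x\|>13$, and $f^*\le6$. Thus a solution with relative accuracy $\gamma$ minimizes $\varphi$ with error at most $\zeta=6\gamma/\eta$. A call to $f$ needs at most one call to $\varphi$. For $\gamma\le n^{-3}$ we have $\zeta^{-1/2}/d\ge c\gamma^{-1/6}$, and the second bound follows.
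\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Take $p=\lceil C_1n\ln^2n\,(2/L)^{1/\nu}\rceil$ and $J=\lfloor\ln d/(8\ln\Lambda)\rfloor$. Then $\ln\Lambda$ is at most a constant depending on $\nu$ times $\ln(2+(n\ln^2n)^\nu/L)$. If $J\ge1$, Proposition~\ref{hard} gives $N\ge cn\ln n/\ln\Lambda$. If $J=0$, the ratio $\ln n/\ln\Lambda$ is bounded, and the same estimate follows from Proposition~\ref{classic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
If $L/\gamma\le n^{\nu-\varepsilon}$, then $1/\gamma\le n$, and \eqref{upper} gives $N\le2Cn/\varepsilon$. Proposition~\ref{classic} gives the matching lower bound.

Now let $L/\gamma\ge n^{\nu+\varepsilon}$ and $L\ge\ln^2n$. The upper bound again follows from \eqref{upper}. For $\gamma\le n^{-3}$, the lower bound is in Proposition~\ref{classic}. It therefore suffices to prove $N\ge c\varepsilon n\ln n$. Take
$$p=1,\qquad J=\lfloor\varepsilon\ln d/(16\ln250)\rfloor .$$
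If $\gamma>n^{-\varepsilon/2}$, then $L\ge n^{\nu+\varepsilon/2}$, and Proposition~\ref{hard} applies for large $n$.

Let $\gamma\le n^{-\varepsilon/2}$. Take $F$ from Proposition~\ref{hard}. Let $F_1$ be the $\frac12$-maximum of
$$6|t|,\qquad\|y\|,\qquad|\ip{u_k}x|/(2\theta)\quad(k\le Jq),$$
and put $f=F_1+\gamma F$. By property (c), the terms of $F_1$ with index $l\ge k$ do not affect the answer at $y_k$. So the answers for $f$ are also determined at step $k$.

For $p=1$, each block is a single step. By \eqref{semi} and the inequality $\lambda_0\theta\ge30$,
\begin{equation}\label{guard}
|\ip{u_k}x|/(2\theta)\le\bigl(h_k(y)+25|t|\bigr)/60 .
\end{equation}
At $(1,z)$, therefore, all terms of $F_1$ except the first are below $3$, and $F_1(1,z)=6$. Thus $f^*\le6+6\gamma$, while every query in $Q$ has $f\ge6+15\gamma$. For $\gamma\le\frac14$ the latter number exceeds $(1+\gamma)f^*$.

It remains to check \eqref{H}. By \eqref{guard}, $F_1\le CF$. By \eqref{semi},
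$$h_k\le(25+2\lambda_{J-1}\theta+\tau_0)F_1 .$$
Since $\lambda_{J-1}\theta\le45\Lambda^{J-1}\sqrt{\ln d}$, this gives $F\le DF_1$ with $D=\Lambda^{2J}\ln n\le n^{\varepsilon/8}\ln n$. For large $n$ we have $\gamma D\le1$, so $F_1\le f\le2F_1$.

The norm $F_1$ is $O(\ln n)$-smooth, and $F$ is $O(n\ln^2n)$-smooth. Applying \eqref{interp} to both gives
$$f(y+w)-f(y)-\ip{\nabla f(y)}w\le C\bigl(\ln n+\gamma n^\nu D^2\ln^2n\bigr)\frac{f(w)^{1+\nu}}{f(y)^\nu}.$$
The coefficient is at most $CL(1/\ln n+n^{-3\varepsilon/4}\ln^4n)$, which is at most $L$ for large $n$. Hence $N\ge Jq\ge c\varepsilon n\ln n$.
\end{proof}

\section{Conclusion}

For norms with a H\"older gradient, relative accuracy $Ln^{-\nu+\varepsilon}$ costs $\Theta(n)$ oracle calls on any closed convex set. The method needs no bound on conditioning, no smoothness parameters, no sharp minimum and no information about $f^*$. Beyond the threshold $L/\gamma=n^\nu$ the cost rises to $\Theta(n\ln(n/\gamma))$, in the range given in Theorem~\ref{main}.

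Several cases are not settled here. For bounded $L$, the linear regime ends somewhere between $\gamma=n^{-\nu+o(1)}$ and $\gamma=n^{-3}$, and we do not know where. The transition near the threshold is determined only for fixed $\gamma$, and outside a polylogarithmic window in $L$. Finally, the construction of Section 3 applies to deterministic methods, so it remains open whether randomization can remove the factor $\ln n$.

\end{document}
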